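# A Dependence Signature Approach to Counterfactually Fair Reinforcement Learning without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) policy is counterfactually fair if each individual would have been treated in the same way as a member of another sensitive group. Existing methods assume that the exogenous noise acts additively, or monotonically on each scalar coordinate. We determine what can be achieved without these assumptions. We study finite-horizon problems with finitely many groups and actions, in which the transition and noise laws have densities. The state and reward are split into blocks of any dimension, each with its own noise. The mechanisms must lose none of the dependence between these noises, as is the case when they are injective.

We construct an observable statistic, the *dependence signature*. The worst-case unfairness of a policy, over all such models with the observed transition laws, is within a factor of two of its distance from the policies that use only signatures. The best value of those policies is the exact limit of fair learning. No asymptotically fair learner exceeds it, and a plug-in learner attains it from any conditional density estimator with a known vanishing error bound. With independent noises and no monotonicity, this limit is the best value available without observations. With at least two blocks, and for an open dense set of positive smooth noise densities on a cube, it is the fair value of an oracle that knows the causal model.

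## 1 Introduction

RL is increasingly used to decide who receives scarce services, such as live counseling in a digital health program. The measurements behind these decisions can carry the influence of ethnicity, sex or age. Counterfactual fairness (CF) asks that the decisions made for an individual have the same distribution if the sensitive attribute is changed and the individual's exogenous noise is kept fixed [9, 15].

To enforce CF, an agent must recognize the same noise through the mechanisms of different groups. Wang et al. [15] do this with additive residuals. Zhang et al. [16] use conditional quantile levels, assuming that each state coordinate and the reward increase strictly in a scalar noise. They list this requirement as their first limitation and ask whether monotonicity can be relaxed. There is reason to doubt it, because invertibility alone does not identify counterfactuals [11, 12].

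Their model, however, contains information that quantile mapping leaves unused. The noises of different coordinates may be dependent, as they are in their own simulations, and the joint noise law is shared by all groups. Suppose that a patient reports a pain score and an interference score. One can ask how plausible it is that two such scores came from the same person, and the answer is unchanged by any one-to-one recoding of either score. Asking this about a patient's scores and those of simulated peers gives a description of the patient that is the same in every counterfactual world. We prove that this description is all that a provably fair policy can use, and that it typically determines the noise.

**Related work.** Single-stage CF by distribution mapping is studied in [4], and finite-sample guarantees for fair regression are given in [7]. Multivariate counterfactuals have been identified under triangular monotonicity [5], optimal transport structure [6], and triangular invertibility with a context-independent alignment of the noise [13].

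The closest identification results use covariates. Nasr-Esfahany et al. [11] identify bijective mechanisms from a backdoor variable that shifts the noise law sufficiently. Braun et al. [3] describe the bijective models that share an observed law, and use covariate heterogeneity to identify and test counterfactual maps. We assume no auxiliary covariate. Every block is itself an outcome, distorted in an unknown way by the attribute, the state and the action.

Our main tool comes from exchangeable arrays and graph limits. A function of several random variables is classified by the law of its sampled array [1, 2, 14], and rooted subgraph densities characterize the orbits of the automorphism group of a graphon [10]. Lemma A2 is a coupling form of this principle. The invariance of pointwise mutual information under bijective observations is also used in representation learning [8].

**Contributions.** Under the assumptions of Sections 2 and 3, we make three contributions.

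1. We characterize the policies that are fair in every model compatible with the transition laws, and determine the worst-case unfairness of any policy within a factor of two (Theorem 2).
2. We find the exact value attainable by fair learning, with a converse for all learners and finite-sample bounds for a plug-in learner (Theorem 3). These results need no smoothness, margin or Bellman completeness condition.
3. For injective mechanisms, we give a necessary and sufficient condition for identification of counterfactual trajectories (Theorem 4). With two or more blocks, it holds stably on an open dense set of positive smooth noise densities on a cube (Theorem 5).

## 2 Preliminaries

### 2.1 Data Generating Process and Notation

Write $[M]=\{1,\dots,M\}$ and let TV denote total variation distance. Bars denote histories, and all maps are Borel.

An individual has a sensitive attribute $Z\in[K]$, $K\ge2$, with law $p_Z$. The individual receives actions $A_0,\dots,A_{T-1}$ from a finite set $\mathcal A$. The outcome $Y_t=(S_t,R_{t-1})$ contains the state and the latest reward, and $Y_0$ contains the baseline measurements, including $S_0$. The contexts are $X_0=Z$ and $X_t=(Z,S_{t-1},A_{t-1})$.

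The outcome is split into $M$ Euclidean blocks, with structural equations
$$Y_t^i=f_t^i(X_t,U_t^i),\qquad i\in[M],\quad 0\le t\le T.$$
The noises take values in standard Borel spaces, and $Z,U_0,\dots,U_T$ are independent. The blocks of $U_t$ may be dependent. We assume that the law $\mu_t$ of $U_t$ has a density $w_t$ with respect to the product $\otimes_i\mu_t^i$ of its marginals.

Let $P_t(\cdot\mid x)$ be the law of $f_t(x,U_t)$, and put $P=(P_t)$. We assume that these kernels have jointly measurable densities $p_t(y\mid x)$ with respect to a product of $\sigma$-finite measures. A model is *stationary* if $f_t$ and $\mu_t$ do not depend on $t\ge1$. Stationarity is allowed but not required.

A policy $\pi$ consists of rules $\pi_t(a\mid z,\bar y_t,\bar a_{t-1})$. Let $\mathbb P_z^\pi$ be the law of its outcomes and actions in group $z$. Its value is $V(\pi)=\mathbb E^\pi G(\bar Y_T)$ for a known return $G\in[0,1]$, such as a normalized discounted sum of bounded rewards.

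### 2.2 Counterfactual Fairness in RL

Let $\bar Y^{z,\bar a}$ be the trajectory generated from the noise $\bar U$ when the attribute is $z$ and the actions are $\bar a$. Given the noise, the action sequence in group $z$ has law
$$\mathcal L_z^\pi(\bar a\mid\bar U)=\prod_{t<T}\pi_t\big(a_t\mid z,\bar Y_t^{z,\bar a},\bar a_{t-1}\big).$$

**Definition 1 (Unfairness).** The unfairness of $\pi$ in the model $m=(f_t,\mu_t)_t$ is
$$\mathrm{Unf}_m(\pi)=\max_{z,z'}\ \mathbb E\,\mathrm{TV}(\mathcal L_z^\pi,\mathcal L_{z'}^\pi).$$
The policy is *fair in $m$* if this quantity is zero.

Fairness in this sense is the condition of [15, 16], required almost surely along the trajectories of the policy.

The measure $\mathbb P_z^\pi(d\bar y,\bar a)$ is the law of $\bar Y^{z,\bar a}$ weighted by $\prod_t\pi_t$. Hence, in every model,
$$\mathrm{TV}(\mathbb P_z^\pi,\mathbb P_z^{\pi'})=\mathbb E\,\mathrm{TV}(\mathcal L_z^\pi,\mathcal L_z^{\pi'}).\tag{1}$$

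## 3 Counterfactually Fair Signature Mapping

We replace monotonicity by the following condition.

**Assumption 1 (Lossless mechanisms).** For every $t$ and $x$, there is a function $\rho$ such that $w_t(u)=\rho(f_t(x,u))$ for $\otimes_i\mu_t^i$-almost every $u$.

This holds whenever each $f_t^i(x,\cdot)$ is injective, whatever its shape or dimension. When the noises have finite total correlation, it says that the outcomes retain all of that correlation (see the proof of Proposition 2). We also let the analyst keep monotonicity for some blocks.

**Assumption 2 (Ordered blocks).** There is a known, possibly empty, set $\mathcal O\subseteq[M]$ with the following property. For $i\in\mathcal O$, the variables $U_t^i$ and $Y_t^i$ are scalar and $f_t^i(x,\cdot)$ is strictly increasing.

The case $\mathcal O=[M]$ is the monotonicity assumption of [16]. Let $\mathcal M(P)$ be the class of models that satisfy Assumptions 1 and 2 and have kernels $P$. We assume that it contains the true model. No behavior policy can distinguish its members.

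Let $p$ be a density on a product of $M$ spaces with respect to a product measure. For $J\subseteq[M]$, write $p^J$ for its marginal on the blocks in $J$, with $p^\emptyset=1$. Put
$$q_J(y)=p^J(y^J)\prod_{i\notin J}p^i(y^i),\qquad h_J(y)=\frac{q_J(y)}{\sum_{J'}q_{J'}(y)}.$$
Take the probability vector $h=(h_J)_J$ to be uniform where the denominator vanishes. Under $q_J$, the blocks in $J$ come from one individual and each other block comes from a different individual. Thus $h$ is the posterior distribution of $J$ under a uniform prior.

**Definition 2 (Dependence signature).** Given a point $y$, called the root, set $\xi_0^i=y^i$. For each $i$, draw peers $\xi_1^i,\dots,\xi_k^i$ from $p^i$, all independently. The *array of order $k$* consists of

- the vectors $h(\xi_{j_1}^1,\dots,\xi_{j_M}^M)$, one for each cell $(j_1,\dots,j_M)\in\{0,\dots,k\}^M$;
- the comparisons $\mathbf 1\{\xi_j^i\le\xi_l^i\}$, for $i\in\mathcal O$ and $0\le j,l\le k$.

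The signature $\sigma_k^p(y)$ is the law of this array. We omit $k$ when $k=\infty$.

For finite $k$, the distance between two arrays is the largest distance between corresponding entries, using TV for the vectors. Let $W$ be the associated Wasserstein-1 distance. It makes the space of laws of order-$k$ arrays compact.

We apply the definition to the observed kernel and to the unobserved noise law:
$$\sigma_{t,k}(x,y)=\sigma_k^{p_t(\cdot\mid x)}(y),\qquad \Sigma_{t,k}(u)=\sigma_k^{w_t}(u).$$

**Theorem 1 (Signature matching).** *In every $m\in\mathcal M(P)$, for all $t$, $x$ and $k\le\infty$,*
$$\sigma_{t,k}\big(x,f_t(x,U_t)\big)=\Sigma_{t,k}(U_t)\quad\text{almost surely}.$$
*Consequently, an individual almost surely has the same signatures along all the trajectories $\bar Y^{z,\bar a}$.*

A *signature policy* chooses $A_t$ using only past actions and the signatures $\sigma_s(X_s,Y_s)$, $s\le t$. By Theorem 1, it is fair in every $m\in\mathcal M(P)$. Let $V^\circ$ be the supremum of the values of signature policies.

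**Policy learning.** Fix a finite $k\ge1$ and $L>0$. Let $\mathcal G_{k,L}$ contain the sequences of rules $g_t$, defined on laws of order-$k$ arrays, that satisfy
$$\mathrm{TV}\big(g_t(\cdot\mid\bar\sigma_t,\bar a_{t-1}),\,g_t(\cdot\mid\bar\sigma'_t,\bar a_{t-1})\big)\le L\sum_{s\le t}W(\sigma_s,\sigma_s').$$
Write $g[\sigma]$ for the policy that feeds the true signatures to $g$, and put $V_{k,L}=\max_{g\in\mathcal G_{k,L}}V(g[\sigma])$. The learner has three steps.

1. Fit $\hat p_Z$ and conditional densities $\hat p_t$ by any method.
2. Compute signatures $\hat\sigma_{t,k}$ from $\hat p_t$.
3. Output $\hat\pi=\hat g[\hat\sigma]$, where $\hat g\in\mathcal G_{k,L}$ maximizes the value of $g[\hat\sigma]$ in the fitted environment.

The maxima exist by the Arzelà–Ascoli theorem. The fitted kernels need not come from a model satisfying our assumptions.

## 4 Theoretical Analysis

Our main result is the converse of Theorem 1. Define
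$$D(\pi)=\inf_{\pi^\circ}\ \max_z\ \mathrm{TV}(\mathbb P_z^\pi,\mathbb P_z^{\pi^\circ}),$$
where $\pi^\circ$ ranges over signature policies. This distance depends only on the policy and the observable kernels.

**Theorem 2 (Characterization of fair policies).** *For every policy $\pi$,*
$$\tfrac12D(\pi)\ \le\ \sup_{m\in\mathcal M(P)}\mathrm{Unf}_m(\pi)\ \le\ 2D(\pi).\tag{2}$$
*A policy is fair in every $m\in\mathcal M(P)$ if and only if it has the same trajectory laws as some signature policy.*

For learning, we measure the estimation error by
$$\epsilon=\mathrm{TV}(p_Z,\hat p_Z)+\sup_{\pi,z}\sum_{t=0}^T\mathbb E_z^\pi\,\mathrm{TV}\big(P_t(\cdot\mid X_t),\hat P_t(\cdot\mid X_t)\big).$$
This is the usual error of model-based RL. If the context laws of all policies and groups have density at most $C_0$ relative to those in the data, the second term is at most $C_0$ times its counterpart under the data distribution.

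**Theorem 3 (The limit of fair learning).**

*(a) Every learner $\hat\pi_n$ based on $n$ trajectories from any behavior policy satisfies*
$$\mathbb E\,V(\hat\pi_n)\le V^\circ+2\sup_{m\in\mathcal M(P)}\mathbb E\,\mathrm{Unf}_m(\hat\pi_n).$$
*If $\mathbb E\,\mathrm{Unf}_m(\hat\pi_n)\to0$ for each $m\in\mathcal M(P)$, then $\limsup_n\mathbb E\,V(\hat\pi_n)\le V^\circ$.*

*(b) With $c_k=3M(2k)^M$, the learner of Section 3 satisfies*
$$\sup_{m\in\mathcal M(P)}\mathrm{Unf}_m(\hat\pi)\le2TLc_k\,\epsilon,\qquad V(\hat\pi)\ge V_{k,L}-(TLc_k+2)\,\epsilon.$$

*(c) As $k,L\to\infty$, $V_{k,L}$ increases to $V^\circ$.*

Suppose that $\epsilon\le\epsilon_n$ with probability tending to one, for a known sequence $\epsilon_n\to0$. Let $k_n,L_n\to\infty$ with $L_nc_{k_n}\epsilon_n\to0$. The learner is then asymptotically fair in all compatible models, and its value tends to $V^\circ$ in probability. By part (a), this value cannot be improved.

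We next compare $V^\circ$ with the oracle value
$$V_m^*=\sup\{V(\pi):\mathrm{Unf}_m(\pi)=0\}.$$
Call $m$ *rigid* if every $\Sigma_t$ is one-to-one outside a $\mu_t$-null set. Given $\mathcal O$, rigidity depends only on the noise laws.

**Theorem 4 (Identification).** *If $m\in\mathcal M(P)$ is rigid, then all models in $\mathcal M(P)$ give the same joint law to $(\bar Y^{z,\bar a})_{z,\bar a}$, and $V^\circ=V_m^*$. Conversely, if this joint law is the same throughout $\mathcal M(P)$ and $m$ has injective mechanisms, then $m$ is rigid.*

Fix integers $M\ge2$, $r\ge1$ and $d_1,\dots,d_M\ge1$. Let $\mathcal D$ be the set of strictly positive $C^r$ densities on $\prod_i[0,1]^{d_i}$, with the $C^r$ topology. For these laws we compute signatures from the continuous densities.

**Theorem 5 (Generic rigidity).** *There is an open dense set $\mathcal D_0\subseteq\mathcal D$ with the following properties, even when $\mathcal O=\emptyset$.*

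*(a) For each law in $\mathcal D_0$, there are finite $k_0$ and $C$ such that*
$$|u-u'|\le C\,W\big(\Sigma_{k_0}(u),\Sigma_{k_0}(u')\big)\quad\text{for all }u,u'.$$
*In particular, a model whose noise laws all lie in $\mathcal D_0$ is rigid.*

*(b) Suppose that $m\in\mathcal M(P)$ is such a model, its mechanisms are Lipschitz in the previous state and the noise, and $G$ is Lipschitz. Fix a sufficiently large $k$, and take $L=\epsilon_n^{-1/2}$ with $0<\epsilon_n\le1$. Whenever $\epsilon\le\epsilon_n$,*
$$V_m^*-V(\hat\pi)\le C'\sqrt{\epsilon_n},\qquad \mathrm{Unf}_m(\hat\pi)\le C'\sqrt{\epsilon_n}.$$
*The constant $C'$ depends only on $m$, $G$, $T$, $|\mathcal A|$ and $k$.*

The lower bounds also hold in narrower model classes. A model has *no twins* if, for all $t$ and $i\notin\mathcal O$, the map $u^i\mapsto w_t(u^i,\cdot)\in L^1$ is one-to-one outside a null set.

**Proposition 1 (Restricted classes).** *The bounds (2) and Theorem 3(a) remain true when $\mathcal M(P)$ is replaced by either of the following subclasses:*

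*(i) its models with injective mechanisms, provided that one of them has no twins;*

*(ii) its stationary models, provided that one exists and the state has an atomless law in every context.*

Finally, the fairness guarantee degrades continuously when Assumption 1 fails. Let $I(Q)=\mathrm{KL}(Q\,\|\otimes_iQ^i)$ denote total correlation.

**Proposition 2 (Lossy mechanisms).** *Drop Assumption 1 for the true model $m$, and suppose that every $I(\mu_t)$ is finite. Put*
$$\lambda=\sum_{t=0}^T\sup_x\sqrt{\tfrac12\big[I(\mu_t)-I(P_t(\cdot\mid x))\big]}.$$
*Then $\mathrm{Unf}_m(\hat\pi)\le2TLc_k(\epsilon+\lambda)$.*

## 5 Examples

**Independent noises.** If $w_t\equiv1$ and $\mathcal O=\emptyset$, the signatures are constant. Only policies that ignore all observations are fair throughout $\mathcal M(P)$.

**Ordered blocks.** For $i\in\mathcal O$, the signature gives $\mathbb P(\xi_1^i\le u^i)$, the quantile level of $u^i$. Hence every model with $\mathcal O=[M]$ is rigid, which recovers the identification result of [16] in our setting.

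**Gaussian noises.** Let $M\ge2$ scalar noises be standardized and jointly Gaussian. Suppose that the covariance is nonsingular and the graph of nonzero correlations is connected. For an edge $\{i,j\}$ with correlation $c$,
$$\log\frac{h_{\{i,j\}}}{h_\emptyset}(u)=\frac{c}{1-c^2}\,u^iu^j+b(u^i)+b(u^j),$$
where $b$ is quadratic. Centering the rows and columns of the infinite array reveals every product $\xi_l^i\xi_{l'}^j$. Averaging squares then reveals $(u^i)^2$. By connectedness, the signature determines almost every $u$ up to one global sign.

When $\mathcal O=\emptyset$, symmetry gives $\Sigma(-u)=\Sigma(u)$, so exactly this sign is lost. One ordered block restores it. For the twenty-dimensional state process simulated in [16], it therefore suffices to know that the mechanisms are injective and that one coordinate is increasing in its noise.

**A vector state and a scalar reward.** Take the whole state as one block and the reward as the other, with a baseline score in place of the reward at time zero. By Theorems 4 and 5, a generic smooth joint noise law on a cube identifies all counterfactual trajectories. The state may have any dimension and any injective mechanism.

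**Checking quantile mapping.** Suppose that $m$ is rigid and its blocks are scalar with atomless conditional laws. Suppose also that the copula of $P_t(\cdot\mid x)$ does not depend on $x$, which is an observable condition. Using this copula as the noise law and the conditional quantile functions as mechanisms gives a member of $\mathcal M(P)$. By Theorem 4, coordinatewise quantile mapping returns the true counterfactuals, although monotonicity was not assumed.

## 6 Conclusion

For blockwise lossless mechanisms, the dependence signature describes exactly what a provably fair policy may use. Its value $V^\circ$ is the limit of fair learning. With at least two blocks and generic smooth noise, that limit is the oracle value, so dependence between noises can take the place of monotonicity.

**Limitations.** The block structure must be known, and Assumption 1 remains a causal assumption. The learner estimates joint conditional densities, which is harder than estimating scalar quantiles. Its array has $(k+1)^M$ cells, and we do not claim that its planning step is efficient. The constants in Theorem 5 are not uniform over noise laws or horizons, and we do not claim that its rate is optimal.

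**Directions for future research.** Natural next questions are the optimal rates under weak dependence, efficient choices of signature features, and noises that are dependent over time.

## Appendix A. Proofs of Theorems

We repeatedly use the following inequality for two laws on finite sequences. It follows by coupling their conditional laws one step at a time.
$$\mathrm{TV}(Q,Q')\le\sum_t\mathbb E_Q\,\mathrm{TV}\big(Q_t(\cdot\mid\text{past}),Q_t'(\cdot\mid\text{past})\big).\tag{3}$$
We suppress the time index when considering one step.

### A.1 Proof of Theorem 1

**Lemma A1.** *Let $\mu=w\cdot\otimes_i\mu^i$. Let $f$ act blockwise and be strictly increasing on ordered blocks, and suppose that $w=\rho\circ f$ almost everywhere. If $p$ is a density of the image of $\mu$ under $f$, then $\sigma_k^p(f(u))=\sigma_k^w(u)$ for $\otimes_i\mu^i$-almost every $u$.*

*Proof.* The map $f$ sends $\otimes_i\mu^i$ to the law with density $q_\emptyset$. It sends $\mu$ to the law with density $\rho q_\emptyset$. Integrating $w=\rho\circ f$ over the blocks outside $J$ gives
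$$w^J=(q_J/q_\emptyset)\circ f\qquad\otimes_i\mu^i\text{-almost everywhere}.$$
The one-block marginals of $w$ equal one. Hence the vector $h$ of $w$ at $u$ equals the vector $h$ of $p$ at $f(u)$, almost everywhere.

Generate the peers for $p$ by applying $f^i$ to the peers for $w$. If the root has law $\otimes_i\mu^i$, so does the point in each of the countably many cells. All vector entries of the two arrays therefore agree almost surely. The comparisons agree by strict monotonicity. Fubini's theorem gives the claim. ∎

Applying the lemma to $f_t(x,\cdot)$ proves the first assertion of Theorem 1. For fixed $(z,\bar a)$, the context at time $t$ depends only on earlier noises, so it is independent of $U_t$. Fubini's theorem and a finite union over $(t,z,\bar a)$ prove the second. ∎

### A.2 Proof of Theorem 2

The main step is to couple the noises of the groups, block by block, so that on average they share only their signature.

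**Lemma A2 (Random alignment).** *Let $\mu=w\cdot\otimes_i\mu^i$ be a law on $\prod_i\mathcal U^i$. There are random probability measures $\kappa^i$ on $(\mathcal U^i)^K$ with the following properties. Here $u_{(z)}$ denotes the vector formed from the $z$-th copy of each block.*

*(a) Almost surely, all $K$ marginals of $\kappa^i$ equal $\mu^i$.*

*(b) Almost surely, at $\otimes_i\kappa^i$-almost every point, $w(u_{(1)})=\dots=w(u_{(K)})$ and $u_{(1)}^i=\dots=u_{(K)}^i$ for $i\in\mathcal O$.*

*(c) Put $\mu_\kappa=w(u_{(1)})\cdot\otimes_i\kappa^i$. Under the mixture $\mathbb E\mu_\kappa$, the vectors $U_{(1)},\dots,U_{(K)}$ have law $\mu$ and a common signature $\Sigma$. They are conditionally independent given that signature.*

*Proof.* Let $\xi=(\xi_j^i)_{i\in[M],\,j\ge0}$ have independent entries $\xi_j^i\sim\mu^i$. Let $\Gamma$ be its infinite array for the density $w$. Given $\Gamma$, draw $\xi_{(1)},\dots,\xi_{(K)}$ independently from the conditional law of $\xi$. Each copy has the law of $\xi$ and almost surely has array $\Gamma$. Set
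$$\zeta_j^i=(\xi_{(1),j}^i,\dots,\xi_{(K),j}^i).$$

Permute finitely many indices $j$, separately for each block. This preserves the law of $\xi$ and rearranges $\Gamma$ bijectively, so it preserves the law of $\zeta$. We can therefore apply de Finetti's theorem for separately exchangeable sequences [1, Section 3]. It gives random measures $\kappa^i$ such that, conditionally on $\kappa=(\kappa^i)_i$, the variables $\zeta_j^i$ are independent with laws $\kappa^i$.

The law of large numbers, applied on a countable generating algebra, gives (a).

For (b), the ratio $h_{[M]}/h_\emptyset$ in cell $(0,\dots,0)$ equals $w(\xi_{(z),0})$ for every $z$. For an ordered block with distribution function $F^i$, the comparisons determine
$$F^i(\xi_{(z),0}^i)=\lim_{n\to\infty}\frac1n\sum_{j=1}^n\mathbf 1\{\xi_{(z),j}^i\le\xi_{(z),0}^i\}.$$
A distribution function is one-to-one on a set of full measure for its own law. So the roots of the $K$ copies coincide in this block. Since $\zeta_0$ has conditional law $\otimes_i\kappa^i$, part (b) follows.

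For (c), weight the underlying probability measure by $w(\xi_{(1),0})$. This weight has mean one and is a function of $\Gamma$. Under the weighted measure:

- $\zeta_0$ has law $\mathbb E\mu_\kappa$;
- the copies remain conditionally independent given $\Gamma$;
- in each copy, the root $U_{(z)}=\xi_{(z),0}$ has law $\mu$ and is independent of the peers, whose law is unchanged.

Thus the conditional law of $\Gamma$ given $U_{(z)}$ is $\Sigma(U_{(z)})$. It follows that $U_{(z)}$ and $\Gamma$ are conditionally independent given $\Sigma(U_{(z)})$.

Now fix a finite $k$ and split the peer indices into consecutive batches of size $k$. Given the root, the subarrays formed from the root and each batch are independent with law $\Sigma_k(U_{(z)})$. Their empirical law converges to $\Sigma_k(U_{(z)})$. Hence $\Sigma(U_{(z)})$ is almost surely a function of $\Gamma$, and it is the same function for all $z$.

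Combining the last two paragraphs, the conditional law of $U_{(z)}$ given $\Gamma$ is $\mu(\cdot\mid\Sigma)$. Conditional independence given $\Gamma$ now proves (c). ∎

**The alternative models.** Fix $m=(f_t,\mu_t)_t\in\mathcal M(P)$. Draw $\kappa_t$ from Lemma A2, independently over time, and call the resulting prior $\Pi$. Define $m_\kappa$ to have noise laws $\mu_{\kappa_t}$ and mechanisms
$$\big(x,u_{(1)}^i,\dots,u_{(K)}^i\big)\longmapsto f_t^i\big(x,u_{(z)}^i\big),$$
where $z$ is the attribute in $x$.

The one-block marginals of $w_t$ equal one, so (a) shows that block $i$ of $\mu_{\kappa_t}$ has law $\kappa_t^i$. By (b), the density of $\mu_{\kappa_t}$ relative to the product of these marginals equals $w_t(u_{(z)})$ for every $z$. Therefore $U_{(z)}\sim\mu_t$, the kernels are $P$, and Assumption 1 is inherited from $m$. In an ordered block we identify the equal copies with their common value, which gives Assumption 2. Thus $m_\kappa\in\mathcal M(P)$ almost surely.

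**The lower bound.** Fix $\pi$ and put $\eta=\int\mathrm{Unf}_{m_\kappa}(\pi)\,d\Pi$. Work under the mixture over $\Pi$. By (c) and independence over time, the sequences $\bar U_{(1)},\dots,\bar U_{(K)}$ are conditionally independent given their common signatures $\bar\Sigma$. Each has conditional law $\otimes_t\mu_t(\cdot\mid\Sigma_t)$.

The law $\mathcal L_z^\pi$ is a function of $\bar U_{(z)}$, and this function does not depend on $\kappa$. Put $\ell=\mathbb E[\mathcal L_1^\pi\mid\bar\Sigma]$. The marginal of $\mathcal L_1^\pi$ on $\bar a_t$ depends only on noises up to time $t$. Hence the marginal $\ell_t(\bar a_t)$ of $\ell$ depends only on $\bar\Sigma_t$.

The ratios $\ell_t(\bar a_t)/\ell_{t-1}(\bar a_{t-1})$ therefore define a signature policy $\pi^\circ$. Here $\ell_{-1}=1$, and we use a uniform rule when the denominator is zero. By Theorem 1, $\mathcal L_z^{\pi^\circ}=\ell$ for every $z$.

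For $z\ne1$, conditional independence and Jensen's inequality give
$$\mathbb E\,\mathrm{TV}(\mathcal L_z^\pi,\ell)\le\mathbb E\,\mathrm{TV}(\mathcal L_z^\pi,\mathcal L_1^\pi)\le\eta.$$
For $z=1$, the triangle inequality through $\mathcal L_2^\pi$ gives the bound $2\eta$. By (1),
$$D(\pi)\le\max_z\mathrm{TV}(\mathbb P_z^\pi,\mathbb P_z^{\pi^\circ})\le2\int\mathrm{Unf}_{m_\kappa}(\pi)\,d\Pi.\tag{4}$$
This proves the lower bound. If $\pi$ is fair in every model, it also shows that $\pi$ and $\pi^\circ$ have the same trajectory laws.

**The upper bound.** In any $m\in\mathcal M(P)$, the action law of a signature policy $\pi^\circ$ does not depend on $z$. The triangle inequality and (1) give
$$\mathrm{Unf}_m(\pi)\le2\max_z\mathrm{TV}(\mathbb P_z^\pi,\mathbb P_z^{\pi^\circ}).$$
Taking the infimum over $\pi^\circ$ completes the proof. ∎

### A.3 Proof of Theorem 3

**Lemma A3 (Stability).** *If $\mathrm{TV}(p,\hat p)\le\delta$ and $Y\sim p$, then*
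$$\mathbb E\,W\big(\sigma_k^p(Y),\sigma_k^{\hat p}(Y)\big)\le c_k\delta.$$

*Proof.* Put $q=\sum_Jq_J$ and $\hat q=\sum_J\hat q_J$. Pointwise,
$$q\,|h_J-\hat h_J|\le|q_J-\hat q_J|+\hat h_J\,|q-\hat q|.$$
Each $q_J$ is a product of at most $M$ marginals, so $\|q_J-\hat q_J\|_1\le2M\delta$. Summing over $J$ and integrating gives
$$\int q\,\mathrm{TV}(h,\hat h)\le\sum_J\|q_J-\hat q_J\|_1\le2^{M+1}M\delta.$$

Couple the two collections of peers so that they differ with probability at most $Mk\delta$. The array distance never exceeds one. When the peers agree, it is at most the sum of $\mathrm{TV}(h,\hat h)$ over the cells of the $p$-array.

The point in a cell has density $q_J$, where $J=\{i:j_i=0\}$, and there are at most $k^M$ cells for each $J$. The expected distance is therefore at most $Mk\delta+k^M2^{M+1}M\delta\le c_k\delta$. ∎

*Part (a).* Since $G\in[0,1]$, every policy satisfies $V(\pi)\le V^\circ+D(\pi)$. The prior in (4) does not depend on the policy, and the training data have the same law in all the models $m_\kappa$. Hence
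$$\mathbb E\,V(\hat\pi_n)\le V^\circ+2\int\mathbb E\,\mathrm{Unf}_{m_\kappa}(\hat\pi_n)\,d\Pi.$$
This gives the first claim, and dominated convergence gives the second.

*Part (b).* Condition on the training data. For every $g\in\mathcal G_{k,L}$ and every $z$, inequality (3), the Lipschitz condition and Lemma A3 give
$$\mathrm{TV}\big(\mathbb P_z^{g[\sigma]},\mathbb P_z^{g[\hat\sigma]}\big)\le TL\sum_t\mathbb E_z^{g[\sigma]}\,W\big(\sigma_{t,k}(X_t,Y_t),\hat\sigma_{t,k}(X_t,Y_t)\big)\le TLc_k\epsilon.$$
Thus $D(\hat\pi)\le TLc_k\epsilon$, and Theorem 2 gives the unfairness bound.

Let $\hat V$ denote value in the fitted environment. By (3), $|V(\pi)-\hat V(\pi)|\le\epsilon$ for every policy. Therefore, for every $g\in\mathcal G_{k,L}$,
$$V(\hat\pi)\ge\hat V(g[\hat\sigma])-\epsilon\ge V(g[\hat\sigma])-2\epsilon\ge V(g[\sigma])-(TLc_k+2)\epsilon.$$

*Part (c).* Restricting an array is a 1-Lipschitz operation, so $V_{k,L}$ increases in both indices. It is at most $V^\circ$.

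Fix a signature policy with rules $g_t$. For each action history, the random vector $g_t(\cdot\mid\bar\Sigma_t,\bar a_{t-1})$ is the $L^1$ limit of its conditional expectations given the order-$k$ signatures, by martingale convergence. Each conditional expectation can be approximated in $L^1$ by a Lipschitz function, because its domain is a compact metric space. Projecting onto the probability simplex turns that function into a decision rule.

There are finitely many action histories. By (1) and (3), the values of the approximating policies converge to the value of $g$. ∎

### A.4 Proof of Theorem 4

Suppose that $m$ is rigid. By the Lusin–Souslin theorem, there are Borel maps $\Delta_t$ with $\Delta_t(\Sigma_t(U_t))=U_t$ almost surely. For each $x$ and $Y\sim P_t(\cdot\mid x)$, Theorem 1 gives
$$\Delta_t(\sigma_t(x,Y))\sim\mu_t,\qquad f_t\big(x,\Delta_t(\sigma_t(x,Y))\big)=Y\quad\text{almost surely}.$$
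Both statements depend only on the law of $Y$.

Take another model $m'\in\mathcal M(P)$, with noises $U_t'$ and noise signatures $\Sigma_t'$. Define $U_t=\Delta_t(\Sigma_t'(U_t'))$. Apply the two statements to $Y=f_t'(x,U_t')$ and use Theorem 1 in $m'$. We obtain $U_t\sim\mu_t$ and, for each $x$,
$$f_t'(x,U_t')=f_t(x,U_t)\quad\text{almost surely}.$$
The $U_t$ are independent. Induction on $t$, using Fubini's theorem as in A.1, shows that all counterfactual trajectories of $m'$ equal those that $m$ generates from $\bar U$.

In particular, $\mathrm{Unf}_{m'}=\mathrm{Unf}_m$. By Theorem 2, every policy fair in $m$ has the value of a signature policy. Hence $V_m^*=V^\circ$.

Conversely, suppose that $m$ has injective mechanisms and is not rigid. For some $t$, the law $\mu_t(\cdot\mid\Sigma_t)$ fails to be a point mass with positive probability. By Lemma A2(c), there is a model $m_\kappa\in\mathcal M(P)$ in which $U_{t,(1)}\ne U_{t,(2)}$ with positive probability.

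Apply the inverse mechanisms of $m$ to the counterfactual trajectories of groups 1 and 2. The results agree almost surely under $m$, but not under $m_\kappa$. The two joint laws therefore differ. ∎

### A.5 Proof of Theorem 5

Fix a block $i$ and another block $j$. Let $\alpha$ and $\beta$ be their marginal noise densities. Let $\omega(s,v)$ be their joint density divided by $\alpha(s)\beta(v)$. Define an operator on $L^2(\alpha)$ by the kernel
$$B(s,s')=\int\omega(s,v)\,\omega(s',v)\,\beta(v)\,dv.$$
For a polynomial $F$ with $F(0)=0$, the operator $F(B)$ has a continuous kernel. Put
$$\Phi_F(s)=\int F(B)(s,s')\,F(B)(s',s')\,\alpha(s')\,ds'.$$

**Step 1: these features are Lipschitz functions of the signature.** Expand the integrals and represent each integration variable by a separate peer. This writes $\Phi_F(u^i)$ as the expectation of a polynomial in the numbers $\omega(\xi_l^i,\xi_{l'}^j)$, using $k=2\deg F$ peers per block.

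Each of these numbers equals $h_{\{i,j\}}/h_\emptyset$ in a cell of the array. Moreover, $h_\emptyset$ is bounded below, because the noise density is positive and continuous on a compact set. The polynomial is therefore Lipschitz on the arrays that can occur, and
$$|\Phi_F(u^i)-\Phi_F(u'^i)|\le C_F\,W\big(\Sigma_k(u),\Sigma_k(u')\big).\tag{5}$$

Let $\mathcal D_i$ be the set of densities for which some finite vector $\Phi=(\Phi_{F_1},\dots,\Phi_{F_N})$ satisfies
$$|\Phi(s)-\Phi(s')|\ge c\,|s-s'|\quad\text{for all }s,s',\tag{6}$$
with $c>0$. For fixed polynomials, $\Phi$ depends continuously on the density, as a map into $C^1$. On a cube, a small $C^1$ perturbation preserves (6) with a smaller constant. Thus $\mathcal D_i$ is open. The next two steps show that it is dense.

**Step 2: choosing directions of perturbation.** Positive polynomial densities are dense in $\mathcal D$, so start from one. The spaces
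$$\mathcal E=\operatorname{span}_v\,\omega(\cdot,v),\qquad\mathcal E'=\operatorname{span}_s\,\omega(s,\cdot)$$
are finite-dimensional spaces of rational functions. Both contain the constants, since $\omega$ averages to one in either argument.

Choose three disjoint closed balls inside $[0,1]^{d_i}$. For each ball, take a nonzero smooth function $\chi\ge0$ supported in it. The form $(e,e')\mapsto\int\chi ee'\alpha$ is positive definite on $\mathcal E$, because a nonzero rational function cannot vanish on an open set. So each coordinate function $s_b$ has a correction $s_b-\chi e$, with $e\in\mathcal E$, that is orthogonal to $\mathcal E$ in $L^2(\alpha)$.

Given any two points, one of the three balls contains neither. The corrected coordinates for that ball equal the true coordinates at both points. The vector of all $3d_i$ corrected coordinates therefore satisfies (6) with $c=1$.

We also need a smooth function orthogonal to $\mathcal E$ with nonzero third moment. Take a smooth $\chi_\delta$ with values in $[0,1]$, equal to one on a ball of volume $\delta$ and supported on a ball of volume $2\delta$. Its projection $e_\delta$ onto $\mathcal E$ has supremum norm $O(\delta)$. For small $\delta$,
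$$\int(\chi_\delta-e_\delta)^3\alpha=\int\chi_\delta^3\,\alpha+O(\delta^2)>0.$$

Let $\mathcal F\subseteq\mathcal E^\perp$ be the span of this function and the corrected coordinates. The cubic form $\phi\mapsto\int\phi^3\alpha$ is nonzero on $\mathcal F$, so its zero set has measure zero on the unit sphere. A uniformly random orthonormal basis $\phi_1,\dots,\phi_N$ of $\mathcal F$ thus has $\int\phi_l^3\alpha\ne0$ for all $l$, almost surely. Fix such a basis. Since it spans the corrected coordinates, the vector $(\phi_l)_l$ satisfies (6) for some $c>0$.

**Step 3: the perturbation.** Choose smooth functions $\psi_1,\dots,\psi_N$ that are orthonormal in $L^2(\beta)$ and orthogonal to $\mathcal E'$. Add to the joint noise density the function
$$\alpha(u^i)\,\beta(u^j)\sum_{l=1}^N\theta_l\,\phi_l(u^i)\,\psi_l(u^j).$$
For small $\theta$, the result is a nearby element of $\mathcal D$. The marginals $\alpha$ and $\beta$ are unchanged, since every $\phi_l$ and $\psi_l$ has mean zero. By orthogonality, the new operator is
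$$B'=B+\sum_l\theta_l^2\,\phi_l\otimes\phi_l,\qquad\text{with }B\phi_l=0.$$

The operator $B$ is self-adjoint and has finite rank. Choose the numbers $\theta_l^2$ to be positive, distinct and outside its spectrum. By polynomial interpolation, there is an $F_l$ that equals one at $\theta_l^2$ and vanishes on the rest of the spectrum of $B'$, including zero. Then $F_l(B')=\phi_l\otimes\phi_l$. For the perturbed density,
$$\Phi_{F_l}(s)=\phi_l(s)\int\phi_l^3\,\alpha.$$
These features satisfy (6), so $\mathcal D_i$ is dense.

Set $\mathcal D_0=\bigcap_i\mathcal D_i$, which is open and dense. Combining (5) and (6) over all blocks proves (a).

**Step 4: the rate.** Consider policies that observe the noises and past actions, but not $Z$. They include all signature policies. Their return, averaged over groups, is
$$\bar G(\bar u,\bar a)=\sum_zp_Z(z)\,G\big(\bar Y^{z,\bar a}(\bar u)\big),$$
which is Lipschitz in $\bar u$. Backward induction defines optimal action values $Q_t(\bar u_t,\bar a_t)$. These are also Lipschitz, because finite maxima and expectations over independent noises preserve this property.

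Choose $a_t$ with probability proportional to $\exp\{\tau Q_t(\bar u_t,\bar a_t)\}$. Each step loses at most $\tau^{-1}\log|\mathcal A|$ relative to the maximum of $Q_t$. The value of this policy is therefore at least $V^\circ-T\tau^{-1}\log|\mathcal A|$. Its rules are $O(\tau)$-Lipschitz in the noises.

By (a), the inverse of $\Sigma_{t,k}$ is Lipschitz on its image for all sufficiently large $k$. Extend it coordinatewise to a Lipschitz map on all array laws, and clip the result to the cube. Composing with the rules above, and taking $\tau$ to be a small multiple of $L$, gives an element of $\mathcal G_{k,L}$. Hence $V_{k,L}\ge V^\circ-O(1/L)$.

Theorem 4 gives $V^\circ=V_m^*$. Theorem 3(b) with $L=\epsilon_n^{-1/2}$ now proves (b). ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1(i).* Build the models $m_\kappa$ from an injective model with no twins. Fix a time and a block $i\notin\mathcal O$. Call $(u_{(1)}^i,\dots,u_{(K)}^i)$ *good* if two conditions hold: its entries avoid the exceptional null set, and the equalities for $w$ in Lemma A2(b) hold for almost every value of the other blocks. Good points have full $\kappa^i$-measure by Fubini's theorem.

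Suppose that two good points share their $z$-th entry. For each $z'$, their $z'$-th entries then have the same section $w(u^i,\cdot)$ almost everywhere, by Lemma A2(a). Since there are no twins, the two points coincide.

After restricting the noise space to good points, the mechanisms of $m_\kappa$ are therefore injective. So (4) holds with a prior supported on the subclass, and both conclusions follow as before. ∎

*Proof of Proposition 1(ii).* Start from a stationary model and partition the state space into finitely many regions. For each group $z$ and region $c$, draw an independent $\kappa_{z,c}$ from Lemma A2, applied with two copies.

Let the new noise in block $i$ consist of a base variable $u^i\sim\mu^i$ and one copy for each pair $(z,c)$. Given $u^i$, the copies are independent with laws $\kappa_{z,c}^i(\cdot\mid u^i)$. Weight the product of these block laws by $w(u)$. At time $t\ge1$, the mechanism reads the copy indexed by $z$ and the region of $S_{t-1}$. At time zero, use an independent construction with one region. The checks in A.2 show that this is almost surely a stationary member of $\mathcal M(P)$.

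Average over the couplings, and let $\eta$ be the average unfairness of a policy $\pi$. The base noises $\bar U$ are independent of the couplings. Given $\bar U$, the trajectories of different groups are independent. As in A.2,
$$\mathbb E\,\mathrm{TV}\big(\mathcal L_z^\pi,\ \mathbb E[\mathcal L_1^\pi\mid\bar U]\big)\le2\eta\quad\text{for all }z.$$

Follow group 1 along a fixed action sequence. Until a region is revisited, each step uses a fresh coupling. Given $\bar U$ and the past, the noise read at that step therefore has law $\mu_t(\cdot\mid\Sigma_t(U_t))$.

Let $\gamma$ be the largest probability, over action sequences, that two states of this trajectory lie in the same region. Couple the trajectory with one that uses a fresh draw at every step. With $\ell$ as in A.2, this gives
$$\mathbb E\,\big|\mathbb E[\mathcal L_1^\pi(\bar a)\mid\bar U]-\ell(\bar a)\big|\le\gamma\quad\text{for every }\bar a.$$
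Every copy has the signature of its base noise, by Lemma A2(c). So (1) yields $D(\pi)\le2\eta+|\mathcal A|^T\gamma$.

This inequality replaces (4) in the proofs of (2) and Theorem 3(a). Finally, refine the partition along a sequence that separates points. The conditional state laws are atomless, so states at different times are almost surely distinct, and $\gamma\to0$. ∎

*Proof of Proposition 2.* Fix $t$ and $x$. Let $\rho_x$ be the density of $P_t(\cdot\mid x)$ relative to the product of its marginals, and put $w_x=\rho_x\circ f_t(x,\cdot)$. The law $w_x\cdot\otimes_i\mu_t^i$ has marginals $\mu_t^i$, and $f_t(x,\cdot)$ sends it to $P_t(\cdot\mid x)$. Lemma A1 gives
$$\sigma_{t,k}(x,f_t(x,u))=\sigma_k^{w_x}(u)\qquad\otimes_i\mu_t^i\text{-almost everywhere}.$$
Also,
$$\mathrm{KL}(w_t\,\|\,w_x)=\mathbb E\log w_t(U_t)-\mathbb E\log\rho_x(f_t(x,U_t))=I(\mu_t)-I(P_t(\cdot\mid x)).$$
By Pinsker's inequality and Lemma A3,
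$$\sum_t\sup_x\ \mathbb E\,W\big(\sigma_{t,k}(x,f_t(x,U_t)),\Sigma_{t,k}(U_t)\big)\le c_k\lambda.$$

Feeding the noise signatures $\Sigma_{t,k}(U_t)$ to $\hat g$ gives an action law $\mathcal L^\circ$ that does not depend on $z$. Apply (3) along the trajectories of $\hat\pi$. The last display, Lemma A3 and the triangle inequality give
$$\mathbb E\,\mathrm{TV}(\mathcal L_z^{\hat\pi},\mathcal L^\circ)\le TLc_k(\epsilon+\lambda).$$
Comparing two groups through $\mathcal L^\circ$ completes the proof. ∎
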